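\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}

\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\bbT{\mathbb{T}}
\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\bbI{\mathbb{I}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ctr}{\operatorname{mid}}

\begin{document}

\title{Signal Registration with Ranks:\\ Optimal Rates for Non-Smooth Templates}
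\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the shift between two noisy copies of an unknown template, each recorded through its own unknown increasing distortion. We introduce a rank-based estimator that turns any denoiser into a registration method. If the denoiser has error $\eps$, and shifts larger than $\delta$ move the template by more than a multiple of $\eps$, then the shift is recovered from $n$ samples to within $\delta/(\eps\sqrt n)$, rather than $\delta$. The template need not be smooth and the noise need not have moments. A general lower bound shows, conversely, that registration is never easier than matching the Bayes-denoised template. We obtain the minimax rates for images with edges and for rough textures. They lie strictly between the parametric rate and the rate for a known template. For planar images with $C^2$ edges the rate is $n^{-5/6}$.
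\end{abstract}

\noindent{\small{\bf Keywords:} signal registration, template matching, rank correlation, non-regular semiparametric models, metric entropy, minimax optimality}

\section{Introduction}

To register two noisy signals or images is to find the displacement that aligns them. Unlike in template matching, no clean copy of the scene is available. Since two sensors rarely respond to intensity in the same way, it is common to replace intensities by ranks before aligning \citep{zabih,bhat}. \citet{acz-ranks} analyzed rank correlation for a known Lipschitz template. They left rank-based registration open, noting that the problem is semiparametric and appears to call for smoothing. In a companion paper they suggest that the usual rate $n^{-1/2}$ for registration should be suboptimal when the template is discontinuous \citep[Sec~6.5]{acz-m}.

The statistical theory of registration has concentrated on that usual rate, with asymptotic normality and efficiency established for smooth templates \citep{hardle,gamboa,bigot,vimond,trigano}. In signal processing, accuracy is mostly assessed through Cram\'er--Rao bounds for differentiable or stationary Gaussian signals \citep{knapp,aguerrebere}. Images, however, have edges, and an edge makes the Fisher information infinite. A known template with a jump can be located to within $1/n$ \citep{acz-m}. To our knowledge, there is no general theory of how much of this gain survives when the template is unknown, even for Gaussian noise and undistorted data.

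We develop such a theory. Suppose that a shift $t$ moves the template by about $|t|^\beta$ in $L^2$, and that describing the template at spatial resolution $\delta$ takes about $\delta^{-D}$ bits. We show that the shift can be estimated from ranks alone at the rate
\begin{equation}\label{law}
n^{-(D+2)/(4\beta+2D)},
\end{equation}
and that this is optimal for standard classes of images, even among estimators that see the raw data. The rate is $n^{-1/2}$ for smooth templates ($\beta=1$), and it approaches the known-template rate $n^{-1/(2\beta)}$ as $D\to0$. It is a consequence of a finite-sample inequality that holds for any template and any denoiser.

Several ingredients have precedents. Aligning the data to a fitted model of the image is advocated by \citet{clement}. Locating a peak by the midpoint of its flanks is folklore, and sample splitting is standard in semiparametrics \citep{bickel}. Our exponent for planar edges also governs the estimation of the area under an edge \citep{kt,reiss}, and the vertical shift of a single boundary fragment is a difference of two such areas. Related questions for the center of a symmetric univariate density are studied by \citet{gupta} and \citet{compton}.

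\subsection{Model and methods}

Let $\bbT=(\bbR/\bbZ)^d$. We represent $t\in\bbT$ in $[-1/2,1/2)^d$ and write $|t|$ for its maximum norm. For a function $h$ on $\bbT$, let $h_t:=h(\cdot-t)$, and let $\|h\|$, $\|h\|_1$, $|h|_\infty$ and $\TV(h)$ denote its $L^2$ norm, $L^1$ norm, supremum norm and total variation. We observe the pairs $(X_i,Y_i)$ and $(X_i',Y_i')$, where
\begin{equation}\label{model}
Y_i=\tau\big(f(X_i)+Z_i\big),\qquad Y_i'=\tau'\big(f(X_i'-\theta^*)+Z_i'\big),\qquad i=1,\dots,n.
\end{equation}
The design points are uniform on $\bbT$, the noise variables have a common density $\phi$, and all are independent. The template $f$ and the strictly increasing maps $\tau,\tau'$ are unknown, and the goal is to estimate $\theta^*$. The design is random, as in \citep{acz-m,kt}, because on a regular grid an axis-parallel edge cannot be located below the pixel size even without noise.

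\begin{asp}\label{asp:template}
The template is bounded and measurable, and $\|f_t-f\|>0$ for all $t\ne0$.
\end{asp}

\begin{asp}\label{asp:noise}
The noise density is bounded and everywhere positive.
\end{asp}

Ranks do not depend on $\tau,\tau'$, which we take to be the identity from now on. Let $\Psi$ be the distribution function of $f(X)+Z$, and $\Phi_2$ that of $Z-Z'$. The template appears in the ranks as
\begin{equation}\label{fbar}
\bar f(x):=\E\big[\Psi(f(x)+Z)\big]=\int_\bbT\Phi_2\big(f(x)-f(x_0)\big)\,\d x_0 .
\end{equation}
The derivative of $\Phi_2$ is bounded, continuous and positive. Hence, for positive constants depending only on $\phi$ and a bound on $|f|_\infty$,
\begin{equation}\label{bilip}
c\,\|f_t-f\|\le\|\bar f_t-\bar f\|\le C\,\|f_t-f\|.
\end{equation}

Let $m:=\lfloor n/3\rfloor$ and $\lambda:=(\log n)/\sqrt n$. Form three disjoint batches of size $m$ from the first signal, numbered $1,2,3$, and a batch of size $m$ from the second signal, numbered $4$. With $R_i$ the rank of a response within its batch, put
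\[
\widehat L_b(h):=\frac1m\sum_{i\,\in\,\text{batch }b}\frac{R_i}m\,h(X_i),
\]
where batch 4 uses the points $X_i'$. The estimator is computed in three steps.

\begin{enumerate}
\item {\em Filter.} From batch 1, compute an estimate $g:\bbT\to[0,1]$ of $\bar f$ by any method. We only require that $g$ have Lipschitz constant at most $n^\kappa$, for some fixed $\kappa$. Set
\[
\rho(t):=\|g_t-g\|,\qquad \widehat M_b(t):=\widehat L_b(g_t).
\]
Thus $\widehat M_b$ is the criterion of \citet{acz-ranks}, with $g$ as the template.

\item {\em Depth.} From batch 2, compute
\begin{equation}\label{depth}
r^2:=\lambda^2+\max_t\big\{\widehat M_2(t)-\widehat M_2(0)+\tfrac14\rho(t)^2\big\}.
\end{equation}

\item {\em Centers.} For $b=3,4$, let $\tilde t_b$ maximize $\widehat M_b$, let $S_{b,v}:=\{t:\widehat M_b(t)\ge\widehat M_b(\tilde t_b)-v\}$, and set
\[
T_b:=\tilde t_b+\frac1{r^2}\int_{r^2}^{2r^2}\ctr(S_{b,v}-\tilde t_b)\,\d v,
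\]
where $\ctr(S)$ is the center of the smallest axis-parallel box containing $S\subset[-1/2,1/2)^d$.
\end{enumerate}
The estimator is
\begin{equation}\label{estimator}
\hat\theta_n:=T_4-T_3 .
\end{equation}

Two features matter. First, the filter is also matched to the signal that it came from. Errors in $g$ displace the two peaks equally, so this displacement cancels in \eqref{estimator}. Second, each peak is located by its flanks, averaged over a range of heights. Unlike the maximizer, this location is a Lipschitz function of the criterion.

\subsection{Content}

Section~\ref{sec:bound} states the general risk bound. Section~\ref{sec:consistency} applies it to an arbitrary fixed template, and Section~\ref{sec:rates} to classes of templates. Section~\ref{sec:minimax} contains the lower bounds. Section~\ref{sec:discussion} discusses limitations and open questions, and Section~\ref{sec:proofs} contains the proofs.

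\section{Theoretical properties}

Assumptions~\ref{asp:template} and~\ref{asp:noise} are in force throughout. All upper bounds are uniform in $\theta^*,\tau,\tau'$.

\subsection{A bound for any filter}\label{sec:bound}

The largest shift of $h$ that an error of size $u$ can hide is
\[
\delta_h(u):=\max\{|t|:\|h_t-h\|\le u\}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $d$ and $\kappa$, with the following property. Condition on batch 1, and let $\eps\ge\lambda$ be such that $\delta_g(10\eps)<1/4$ and
\begin{equation}\label{cond}
\langle\bar f-g,\,g_t-g\rangle\le\tfrac18\|g_t-g\|^2+2\eps^2\qquad\text{for all }t.
\end{equation}
Then
\begin{equation}\label{main}
\E\big[|\hat\theta_n-\theta^*|^2\,\big|\,g\big]\le C\,\frac{\delta_g(10\eps)^2}{n\eps^2}+Ce^{-(\log n)^2/C}.
\end{equation}
If $\|g-\bar f\|\le\eps$, then \eqref{cond} holds and $\delta_g(10\eps)\le\delta_{\bar f}(12\eps)$.
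\end{theorem}

If one denoises both signals to accuracy $\eps$ and aligns the results, the triangle inequality guarantees an error of at most $\delta_{\bar f}(C\eps)$. The theorem divides this by $\sqrt{n\eps^2}$, the square root of the effective number of parameters of the denoiser. In a nonparametric problem, that is a power of $n$. The estimator does not use $\eps$, and $C$ depends on neither the template nor the noise.

\subsection{Consistency and the parametric rate}\label{sec:consistency}

The following filter requires no knowledge of $f$ or $\phi$. Fix a Lipschitz probability density $K$ supported in $[-1/2,1/2]^d$, and write $K_w:=w^{-d}K(\cdot/w)$. Put
\[
w:=\lambda^{2/d},\qquad \eta:=(\log n)^{-1/4},\qquad \tilde g(x):=\widehat L_1\big(K_w(x-\cdot)\big).
\]
The {\em total variation filter} minimizes $\TV(g)$ over the $n^2$-Lipschitz functions $g:\bbT\to[0,1]$ with $|g-\tilde g|_\infty\le\eta$, and is zero if there are none. This is a convex program, in the spirit of the taut string of \citet{davies}.

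\begin{theorem}\label{thm:every}
With the total variation filter, $\E|\hat\theta_n-\theta^*|^2=O(1/n)$ for every template. Moreover, $\E|\hat\theta_n-\theta^*|^2=o(1/n)$ unless $f$ has a weak derivative in $L^2$ in some direction.
\end{theorem}

The exception is necessary. If $\partial_vf\in L^2$ and the noise is standard normal, the Kullback--Leibler divergence between the shifts $0$ and $sv$ is at most $ns^2\|\partial_vf\|^2/2$, so the rate $n^{-1/2}$ cannot be improved even when $f$ is known. Under Gaussian noise, a single rank estimator therefore beats the parametric rate for exactly those templates for which an oracle can.

\subsection{Rates of convergence}\label{sec:rates}

Fix a large constant $A$. For $0<\beta\le1$, let $\cS_\beta$ be the class of templates with $|f|_\infty\le A$ and
\[
A^{-1}|t|^\beta\le\|f_t-f\|\le A|t|^\beta\qquad\text{for all }t.
\]
Smooth templates have $\beta=1$, and templates with edges typically have $\beta=1/2$. If $\bar f$ is known, Theorem~\ref{thm:main} applies with $\eps=\lambda$ to a local average of $\bar f$, and gives the rate $n^{-1/(2\beta)}$ up to a logarithmic factor.

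We say that $\cF\subset\cS_\beta$ has {\em dimension} $D>0$ if, for some $C$ and all $\eps\in(0,1)$, it can be covered by $\exp(C\eps^{-D/\beta})$ balls of radius $\eps$ in $L^2$.

\begin{theorem}\label{thm:entropy}
If $\cF\subset\cS_\beta$ has dimension $D$, there is a choice of filter such that
\[
\sup_{f\in\cF}\big(\E|\hat\theta_n-\theta^*|^2\big)^{1/2}\le C\,n^{-(D+2)/(4\beta+2D)}.
\]
\end{theorem}

Here are two examples, whose dimensions are verified in Lemma~\ref{lem:dim}.
\begin{itemize}
\item {\em Textures.} The whole class $\cS_\beta$ has dimension $d$.
\item {\em Cartoons.} Let $d\ge2$ and $\gamma\ge1$. A fragment is a set $\{x\in[0,1)^d:x_k\le b(x_{-k})\}$, where $b$ has $C^\gamma$ H\"older norm at most $A$. Let $\cC_\gamma$ consist of the templates in $\cS_{1/2}$ of the form $f^0+f^1\bbI_\Omega$, where $f^0,f^1$ have $C^\gamma$ norm at most $A$ and $\Omega$ is a Boolean combination of at most $A$ fragments. This class has dimension $(d-1)/\gamma$.
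\end{itemize}
The filter in Theorem~\ref{thm:entropy} is a least squares fit over a net of $\{\bar f:f\in\cF\}$, and the noise law enters only through this net. For textures and for two-valued cartoons, $\bar f$ belongs to the same class as $f$ with a larger $A$. One net then serves all noise laws that share the constants in \eqref{bilip}.

Condition \eqref{cond} is weaker than accuracy in $L^2$, since it tolerates small errors away from the edges. This yields the following result for the class $\cV:=\{f\in\cS_{1/2}:\TV(f)\le A\}$.

\begin{theorem}\label{thm:bv}
With the total variation filter, for every $d\ge1$,
\[
\sup_{f\in\cV}\big(\E|\hat\theta_n-\theta^*|^2\big)^{1/2}\le C\,n^{-(d+1)/(2d)}(\log n)^{1/d}.
\]
\end{theorem}

For $d=1$ the bound is $(\log n)/n$, which confirms the suggestion of \citet{acz-m}.

\subsection{Minimaxity}\label{sec:minimax}

In this section the noise is standard normal, $\tau$ and $\tau'$ are the identity, and estimators may use the raw data. Define
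\[
\cR_n(\cF):=\inf_{\hat\theta}\ \sup_{f\in\cF,\ \theta^*\in\bbT}\big(\E|\hat\theta-\theta^*|^2\big)^{1/2}.
\]
Given a prior $\pi$ on templates, let $\hat p(y\mid x)$ be the posterior predictive density of a response at $x$, based on $2n-1$ observations of the unshifted signal. Let
\[
\cH(t):=\E\int_\bbT\int_\bbR\Big(\sqrt{\hat p(y\mid x-t)}-\sqrt{\hat p(y\mid x)}\Big)^2\,\d y\,\d x .
\]

\begin{prp}\label{prp:lower}
Let $|t|\le1/4$, and suppose that $f$ and $f_{-t}$ belong to $\cF$ for $\pi$-almost every $f$. If $\cH(t)\le1/(40n)$, then $\cR_n(\cF)\ge|t|/3$.
\end{prp}

When $\pi$ is a point mass, this is the usual two-point bound for template matching. The proposition says that the same bound holds for registration with the template replaced by its Bayes-denoised version. Denoising blurs an edge over the range of its plausible positions, which is why the rate $1/n$ is lost.

\begin{theorem}\label{thm:lower}
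If $A$ is large enough, the following hold for some $c>0$ and all large $n$.
\begin{enumerate}
\item[(a)] $\cR_n(\cC_\gamma)\ge c\,n^{-(2\gamma+d-1)/(2\gamma+2d-2)}$ for $d\ge2$, and $\cR_n(\cV)\ge c\,n^{-(d+1)/(2d)}$ for $d\ge1$.
\item[(b)] If $0<\beta<1$, $0<D\le d$ and $4\beta+D>2$, there is a class $\cF\subset\cS_\beta$ of dimension $D$ with $\cR_n(\cF)\ge c\,n^{-(D+2)/(4\beta+2D)}$.
\end{enumerate}
\end{theorem}

\begin{cor}
The estimator \eqref{estimator} attains the minimax rate over $\cC_\gamma$, and over $\cS_\beta$ when $\beta<1$ and $4\beta+d>2$. It attains the minimax rate over $\cV$ up to a factor $(\log n)^{1/d}$.
\end{cor}

Table~\ref{tab} collects the rates. The three planar classes in its last column have the same exponent $\beta=1/2$, so that in each a known template can be located to within about $1/n$. Their registration rates are all different.

\begin{table}[htbp]
\centering
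\begin{tabular}{lll}
\toprule
Class & Minimax rate & $d=2$, $\beta=1/2$, $\gamma=2$\\
\midrule
Textures $\cS_\beta$ & $n^{-(d+2)/(4\beta+2d)}$ & $n^{-2/3}$\\
Bounded variation $\cV$ (up to a logarithm) & $n^{-(d+1)/(2d)}$ & $n^{-3/4}$\\
Cartoons $\cC_\gamma$ & $n^{-(2\gamma+d-1)/(2\gamma+2d-2)}$ & $n^{-5/6}$\\
\bottomrule
\end{tabular}
\caption{Minimax root mean squared error for registration with an unknown template.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} does not use the additive form of \eqref{model}. It needs only that the design is uniform, that the responses have a continuous distribution, and that the two samples have the same law once the shift and the distortions are undone. With $\bar f(x):=\E[\Psi(Y)\mid X=x]$, it therefore also covers multiplicative and signal-dependent noise. It does not cover two signals with different noise laws, since the displacements of the two peaks then need not cancel.

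The results also bear on what kind of smoothing registration needs. Classical methods smooth linearly and then correlate. The variance formula of \citet{knapp} for the best linear filter depends only on the power spectrum, and for a disc it suggests the texture rate $n^{-2/3}$ rather than $n^{-5/6}$. We have not proved such a restriction in model \eqref{model}, but it indicates that the denoiser should preserve edges.

Several questions remain. We have not determined the rates when $4\beta+D\le2$, which for textures means $d=1$ and $\beta\le1/4$. Nor is \eqref{law} sharp for every individual class: entropy that comes from a smooth component may be irrelevant, as for $\cV$ when $d=1$. Sample splitting wastes a constant fraction of the data, and we have neither sought sharp constants nor run simulations. Finally, we expect the argument to extend from shifts to other compact groups of transformations.

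\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large, $c$ and $C$ denote positive constants that may change from line to line, and maximizers are chosen measurably.

\subsection{Preliminaries}

Consider one batch from the first signal. Let $\hat\Psi$ be the empirical distribution function of its responses, so that $R_i/m=\hat\Psi(Y_i)$. Put
\[
L^\circ(h):=\frac1m\sum_i\Psi(Y_i)h(X_i),\qquad \|h\|_m^2:=\frac1m\sum_ih(X_i)^2 .
\]
Then $\E L^\circ(h)=\langle\bar f,h\rangle$ and
\begin{equation}\label{rankerror}
|\widehat L(h)-L^\circ(h)|\le|\hat\Psi-\Psi|_\infty\,\|h\|_m .
\end{equation}
We will use the Dvoretzky--Kiefer--Wolfowitz inequality, $\P(|\hat\Psi-\Psi|_\infty>u)\le2e^{-2mu^2}$ \citep{massart}. It implies $\E|\hat\Psi-\Psi|_\infty^2\le1/m$.

\begin{lem}\label{lem:dev}
There is a universal constant $C$ such that, if $|h|_\infty\le1$ and $z>0$, then with probability at least $1-5e^{-z}$,
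\[
|\widehat L(h)-\langle\bar f,h\rangle|\le\tfrac1{16}\|h\|^2+Cz/m,\qquad \|h\|_m^2\le2\|h\|^2+Cz/m .
\]
\end{lem}

\begin{proof}
The variables $\Psi(Y)h(X)$ and $h(X)^2$ are bounded by 1 and have variance at most $\|h\|^2$. By Bernstein's inequality, outside an event of probability $3e^{-z}$, both $|L^\circ(h)-\langle\bar f,h\rangle|$ and $\|h\|_m^2-\|h\|^2$ are at most $\|h\|\sqrt{2z/m}+2z/m$. Outside an event of probability $2e^{-z}$, we have $|\hat\Psi-\Psi|_\infty\le\sqrt{z/(2m)}$. We conclude with \eqref{rankerror} and the inequality of arithmetic and geometric means.
\end{proof}

\begin{lem}\label{lem:dim}
Suppose that $\Lambda\subset\bbZ^d$ has $O(2^{jD})$ points of norm below $2^j$. Then the members of $\cS_\beta$ whose Fourier coefficients vanish outside $\Lambda$ form a class of dimension $D$. Also, $\cC_\gamma$ has dimension $(d-1)/\gamma$.
\end{lem}

\begin{proof}
Averaging $\|f_t-f\|^2=4\sum_\xi\sin^2(\pi\xi\cdot t)|\hat f(\xi)|^2$ over $|t|\le2^{-j-1}$ shows that the frequencies of maximum norm at least $2^j$ carry energy at most $C4^{-j\beta}$. The $j$th dyadic block of coefficients thus lies in a ball of radius $C2^{-j\beta}$ and dimension $O(2^{jD})$. Choose $J$ with $2^{-J\beta}\asymp\eps$, discard the blocks $j>J$, and cover each block $j\le J$ at radius $\eps/(J-j+1)$. This gives a $C\eps$-net whose cardinality has logarithm at most $C\sum_{j\le J}2^{jD}(J-j+1)\le C\eps^{-D/\beta}$.

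A $C^\gamma$ ball on $[0,1]^k$ has $u$-entropy $O(u^{-k/\gamma})$ in supremum norm \citep[Th~2.7.1]{vdvw}. To cover $\cC_\gamma$, approximate each boundary function to within $\eps^2$, and $f^0,f^1$ to within $\eps$. The $L^2$ error is $O(\eps)$. The entropy is $O(\eps^{-2(d-1)/\gamma}+\eps^{-d/\gamma})$, and the first term dominates because $d\ge2$.
\end{proof}

The next lemma is Le Cam's method for two mixtures.

\begin{lem}\label{lem:lecam}
Let $P$ be the law of the data under the shift $0$ and a random template, and $P'$ their law under the shift $\theta$ and another random template. Suppose that each template belongs to $\cF$ with probability at least $7/8$, and that $P$ and $P'$ are within $1/2$ in total variation. Then $\cR_n(\cF)\ge|\theta|/6$.
\end{lem}

\begin{proof}
For any estimator, $P(|\hat\theta|\ge|\theta|/2)+P'(|\hat\theta-\theta|\ge|\theta|/2)\ge1/2$. So for one of the two shifts and some $f\in\cF$, the error is at least $|\theta|/2$ with probability at least $1/4-1/8$.
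\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The last assertion follows from $\eps\rho\le\rho^2/8+2\eps^2$ and the triangle inequality. We turn to \eqref{main}. Subtracting $\theta^*$ from the design points of batch 4 translates $\widehat M_4$ by $\theta^*$, and the argument below holds for any choice of $\tilde t_4$. We may therefore take $\theta^*=0$. Batches $2,3,4$ are then independent and identically distributed, and $g$ is fixed. Write
\[
N_b(t):=\widehat M_b(t)-\widehat M_b(0),\qquad N(t):=\langle\bar f,g_t-g\rangle .
\]
Since $\|g_t\|=\|g\|$, we have $\langle g,g_t-g\rangle=-\rho(t)^2/2$, and \eqref{cond} gives
\begin{equation}\label{drift}
N(t)\le-\tfrac38\rho(t)^2+2\eps^2 .
\end{equation}

\paragraph{Localizing the peaks.}
Let $\cE_b$ be the event that, in batch $b$ and for all $t$,
\[
|N_b(t)-N(t)|\le\tfrac1{16}\rho(t)^2+\tfrac12\lambda^2,\qquad \|g_t-g\|_m^2\le2\rho(t)^2+\lambda^2 .
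\]
Apply Lemma~\ref{lem:dev} to $g_t-g$, with $z=c(\log n)^2$, for each $t$ in a grid of mesh $n^{-\kappa-1}$. The grid has polynomial size, and rounding $t$ to the grid changes each term above by $O(1/n)$. Hence $\P(\cE_b^c)\le Ce^{-(\log n)^2/C}$.

Clearly $r\ge\lambda$. On $\cE_2$, \eqref{depth} and \eqref{drift} give $r^2\le\frac32\lambda^2+2\eps^2$, so that $r\le2\eps$. From now on we condition on a value of batch 2 in $\cE_2$. This fixes $r$ and the compact symmetric set
\[
B:=\{t:\rho(t)\le5r\}.
\]
For $b=3,4$, on $\cE_b$ we have
\[
N_b(t)\le N_2(t)+\tfrac18\rho(t)^2+\lambda^2\le r^2-\tfrac18\rho(t)^2 .
\]
In particular, $0\le\max N_b\le r^2$, and $N_b(t)\ge-2r^2$ forces $\rho(t)^2\le24r^2$. Therefore, on $\cE_b$,
\begin{equation}\label{sandwich}
0\in S_{b,v}\subset B\qquad\text{for all }v\in[r^2,2r^2].
\end{equation}

\paragraph{The size of $B$.}
Let $\Delta:=\delta_g(10\eps)<1/4$ and $\ell:=\lfloor2\eps/r\rfloor$, so that $\ell\ge\max(1,\eps/r)$. Take $t\in B$. Since $\rho$ is subadditive, $\rho(jt)\le5jr\le10\eps$ for $j\le\ell$, and hence $|jt|\le\Delta$. No wrapping around the torus can occur: if $j<\ell$ and $j|t|\le\Delta$, then $(j+1)|t|<1/2$, so that $(j+1)|t|=|(j+1)t|\le\Delta$. By induction, $\ell|t|\le\Delta$. Thus
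\begin{equation}\label{size}
\delta:=\max_{t\in B}|t|\le\min(\Delta,\ \Delta r/\eps).
\end{equation}

\paragraph{Concentration of partial maxima.}
For a fixed non-empty compact set $U\subset B$, let $W_b(U):=\max_{t\in U}N_b(t)$. We claim that
\begin{equation}\label{conc}
\E\big[(W_3(U)-W_4(U))^2\big]\le Cr^2/m .
\end{equation}
Fix $b\in\{3,4\}$, and let $\sigma:=\max_{t\in B}\|g_t-g\|_m$. We always have $\sigma\le1$, and $\sigma^2\le51r^2$ on $\cE_b$. Note also that $\P(\cE_b^c)\le r^2/m$, because $r\ge\lambda$. Let $W_b^\circ:=\max_{t\in U}L_b^\circ(g_t-g)$. By \eqref{rankerror},
\[
\E\big[(W_b(U)-W_b^\circ)^2\big]\le51r^2\,\E|\hat\Psi-\Psi|_\infty^2+\P(\cE_b^c)\le Cr^2/m .
\]
Let $W_b^{\circ,i}$ be the value of $W_b^\circ$ after $(X_i,Y_i)$ is replaced by an independent copy $(\tilde X_i,\tilde Y_i)$. If $h=g_{\hat t}-g$ attains the maximum for the original batch, then
\[
W_b^\circ-W_b^{\circ,i}\le\big(|h(X_i)|+|h(\tilde X_i)|\big)/m ,
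\]
and $h$ is independent of $\tilde X_i$. The Efron--Stein inequality \citep[Th~3.1]{blm} now gives
\[
\Var(W_b^\circ)\le\sum_i\E\big[(W_b^\circ-W_b^{\circ,i})_+^2\big]\le\frac2m\big(\E[\sigma^2]+25r^2\big)\le Cr^2/m .
\]
Since $W_3^\circ$ and $W_4^\circ$ have the same law, they have the same mean, and \eqref{conc} follows. This is where the error in the filter cancels: the common mean never has to be evaluated.

\paragraph{From partial maxima to centers.}
Work on $\cE_3\cap\cE_4$. By \eqref{sandwich} and \eqref{size}, the level sets lie in $(-1/4,1/4)^d$, so that $T_b=r^{-2}\int_{r^2}^{2r^2}\ctr(S_{b,v})\,\d v$. Fix a coordinate $k$. Let $\delta_k:=\max_{t\in B}t_k\le\delta$, and for $0\le s\le\delta_k$ let $B_s^\pm:=\{t\in B:\pm t_k\ge s\}$. These sets are non-empty and compact. By \eqref{sandwich},
\[
\max_{t\in S_{b,v}}(\pm t_k)=\int_0^{\delta_k}\bbI\{W_b(B)-W_b(B_s^\pm)\le v\}\,\d s .
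\]
Averaging over $v$, we find that the $k$th coordinate of $T_b$ is
\[
\frac12\int_0^{\delta_k}\bigg[\chi\Big(\frac{W_b(B)-W_b(B_s^+)}{r^2}\Big)-\chi\Big(\frac{W_b(B)-W_b(B_s^-)}{r^2}\Big)\bigg]\d s,
\]
where $\chi(u):=\min\{1,(2-u)_+\}$ is 1-Lipschitz. Minkowski's integral inequality, followed by \eqref{conc} and \eqref{size}, yields
\[
\Big(\E\big[|T_4-T_3|^2\,\bbI_{\cE_3\cap\cE_4}\big]\Big)^{1/2}\le C\,\frac{\delta}{r^2}\cdot\frac r{\sqrt m}\le\frac{C\Delta}{\eps\sqrt m}.
\]
The loss is bounded, so the complements of $\cE_2,\cE_3,\cE_4$ contribute the second term in \eqref{main}. \qed

\subsection{Proofs of Theorems~\ref{thm:every} and~\ref{thm:bv}}

Let $\bar f^w:=\bar f*K_w$. Apply Lemma~\ref{lem:dev} to $h=a\eta w^dK_w(x-\cdot)$ with $z=a^2\eta^2mw^d$, where $a$ is a small constant. Since $\|h\|^2\le Ca^2\eta^2w^d$, dividing by $a\eta w^d$ gives $|\tilde g(x)-\bar f^w(x)|\le Ca\eta\le\eta/2$. Here $z\asymp(\log n)^{3/2}$, and both functions have Lipschitz constants polynomial in $n$. A union bound over a grid thus shows that $|\tilde g-\bar f^w|_\infty\le\eta$, outside an event whose probability is smaller than any power of $n$. We ignore that event. Then $\bar f^w$ is feasible in the program defining $g$, so that
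\begin{equation}\label{tv}
|g-\bar f^w|_\infty\le2\eta,\qquad \TV(g)\le\TV(\bar f^w)\le\TV(\bar f).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
The function $t\mapsto\|\bar f_t-\bar f\|$ is continuous and vanishes only at $0$, so $\delta_{\bar f}(u)\to0$ as $u\to0$. By \eqref{tv}, $\|g-\bar f\|\le2\eta+\|\bar f^w-\bar f\|\to0$. For every small fixed $\eps$, Theorem~\ref{thm:main} therefore gives
\[
\limsup_n\ n\,\E|\hat\theta_n-\theta^*|^2\le C\,\delta_{\bar f}(12\eps)^2/\eps^2<\infty .
\]
Suppose that the left-hand side is positive. Then $\delta_{\bar f}(u)\ge cu$ for all small $u$. By \eqref{bilip}, there are non-zero $t_j\to0$ with $\|f_{t_j}-f\|\le C|t_j|$. Along a subsequence, $t_j/|t_j|$ converges to some $v\ne0$. The quotients $(f_{t_j}-f)/|t_j|$ are bounded in $L^2$ and converge to $-\partial_vf$ as distributions. Hence $\partial_vf\in L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bv}]
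We use the standard inequality $\|h_t-h\|_1\le C|t|\TV(h)$. Since $\bar f$ is a Lipschitz function of $f$, we have $\TV(\bar f)\le C$. Write $\bar f-g=u+v$, with $u:=\bar f-\bar f^w$ and $v:=\bar f^w-g$. Then $\|u\|^2\le\|u\|_1\le Cw$, and by \eqref{tv},
\[
\|v_t-v\|^2\le4\eta\|v_t-v\|_1\le C\eta|t| .
\]
Together with \eqref{bilip}, this gives $c|t|\le\|\bar f_t-\bar f\|^2\le3\rho(t)^2+Cw+C\eta|t|$. Since $\eta\to0$,
\begin{equation}\label{tvsharp}
|t|\le C\big(\rho(t)^2+w\big).
\end{equation}
Consequently,
\[
\langle\bar f-g,g_t-g\rangle\le\|u\|_1+2\eta\|g_t-g\|_1\le Cw+C\eta|t|\le\tfrac18\rho(t)^2+Cw .
\]
So \eqref{cond} holds with $\eps^2=Cw\ge\lambda^2$, and \eqref{tvsharp} gives $\delta_g(10\eps)\le Cw$. By Theorem~\ref{thm:main}, the mean squared error is at most $Cw/n=Cn^{-1-1/d}(\log n)^{2/d}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

Let $\eps:=n^{-\beta/(2\beta+D)}$, so that $\eps^{-D/\beta}=n\eps^2$, and let $w:=\eps^{1/\beta}$. Take an $\eps$-net $f^1,\dots,f^Q$ of $\cF$, contained in $\cF$, with $\log Q\le Cn\eps^2$. Define $\bar f^j$ from $f^j$ by \eqref{fbar}, and put $g^j:=\bar f^j*K_w$. These functions take values in $[0,1]$ and have Lipschitz constant at most $C/w$, which is polynomial in $n$.

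By \eqref{fbar}, the map $f\mapsto\bar f$ is Lipschitz in $L^2$, and by \eqref{bilip}, $\|g^j-\bar f^j\|\le Cw^\beta$. So one of the $g^j$, call it $g^*$, satisfies $\|g^*-\bar f\|\le C\eps$.

Let $g$ maximize $2\widehat L_1(g^j)-\|g^j\|^2$. Apply Lemma~\ref{lem:dev} to every $g^j-g^*$, with $z=\log Q+n\eps^2$. With probability at least $1-5e^{-n\eps^2}$,
\[
\|g-\bar f\|^2-\|g^*-\bar f\|^2\le2\big(\widehat L_1(g-g^*)-\langle\bar f,g-g^*\rangle\big)\le\tfrac18\|g-g^*\|^2+C\eps^2 ,
\]
which implies $\|g-\bar f\|\le C\eps$. By \eqref{bilip}, $\delta_{\bar f}(u)\le Cu^{1/\beta}$. Theorem~\ref{thm:main} then bounds the mean squared error by
\[
C\eps^{2/\beta}/(n\eps^2)=Cn^{-(D+2)/(2\beta+D)},
\]
since the remaining terms are smaller than any power of $n$. \qed

\subsection{Proof of Proposition~\ref{prp:lower}}

Draw $f$ from $\pi$. We compare the template $f$ and the shift $0$ with the template $f_{-t}$ and the shift $2t$. Under the first hypothesis, the $2n$ observations have the symmetric density
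\[
p(x,y)=\int\prod_{j=1}^{2n}\phi\big(y_j-f(x_j)\big)\,\pi(\d f).
\]
Under the second, their density $p'$ is obtained by replacing $x_j$ with $x_j+v_jt$, where $v_j=1$ for $j\le n$ and $v_j=-1$ for $j>n$.

Expand $\sqrt p$ as a Fourier series in $x$, with coefficients $F_\xi(y)$ indexed by $\xi=(\xi_1,\dots,\xi_{2n})\in(\bbZ^d)^{2n}$. The weights $\int|F_\xi(y)|^2\d y$ sum to 1 and are invariant under permutations of the indices. They are therefore the law of an exchangeable random vector $\xi$. Let $\alpha_j\in(-\pi,\pi]$ equal $2\pi\xi_j\cdot t$ modulo $2\pi$.

Now $p$ is the product of $\hat p(y_1\mid x_1)$ and the density of the other observations. So $\cH(t)$ is the squared $L^2$ distance between $\sqrt p$ and its translate in $x_1$ alone. By Parseval's identity,
\[
\cH(t)=\E|1-e^{i\alpha_1}|^2\ge\frac4{\pi^2}\E[\alpha_1^2].
\]
By Parseval's identity again, then by exchangeability and $\sum_jv_j=0$,
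\begin{align*}
\int\big(\sqrt p-\sqrt{p'}\big)^2
=\E\big|1-e^{i\sum_jv_j\alpha_j}\big|^2
&\le\E\Big[\Big(\sum_jv_j\alpha_j\Big)^2\Big]
=2n\big(\E[\alpha_1^2]-\E[\alpha_1\alpha_2]\big)\\
&\le4n\E[\alpha_1^2]\le\pi^2n\,\cH(t)\le\tfrac14 .
\end{align*}
The total variation distance is at most the square root of the left-hand side, so Lemma~\ref{lem:lecam} applies with $\theta=2t$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Write $x=(x',x_d)$. Let $w:=n^{-1/(\gamma+d-1)}$ and $\delta:=w^\gamma$, so that $n\delta w^{d-1}=1$. Fix a smooth function $\varphi:\bbR^{d-1}\to[0,1]$ that equals 1 on $[0,1]^{d-1}$ and vanishes outside $[-1,2]^{d-1}$. With $u_j$ independent and uniform on $[0,1]$, put
\[
b(x'):=\delta\sum_{j\in\bbZ^{d-1}}u_j\,\varphi(x'/w-j),\qquad
\Omega:=\big\{x:x'\in[0,\tfrac12]^{d-1},\ \tfrac14<x_d-b(x')\le\tfrac12\big\},
\]
and let $\pi$ be the law of $f=\bbI_\Omega$. For $\cV$ we take $\gamma=1$, and if $d=1$ the sum is the single term $b=\delta u_0$. The bumps overlap, so the position of the edge is uncertain above every $x'$.

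We first check membership in the classes. The $C^\gamma$ norm of $b$ is bounded, and $|b|_\infty\le C\delta$. Hence $\TV(f)\le C$ and $\|f_t-f\|^2=\|f_t-f\|_1\le C|t|$. The set $\Omega$ differs from a fixed box by a set of measure $O(\delta)$, so $|\hat f(e_k)|\ge c$ for each coordinate vector $e_k$. Therefore
\[
\|f_t-f\|_1\ge\max_k|\hat f(e_k)|\,|1-e^{2\pi it_k}|\ge c|t| .
\]
For $A$ large, $f$ and its translates by $se_d$, $|s|\le1/8$, thus belong to $\cV$, and to $\cC_\gamma$ when $d\ge2$.

We now bound $\cH(se_d)$. Fix $x'$ in the integral that defines it. Only $x'\in[0,1/2]^{d-1}$ contributes. Choose $j$ with $\varphi(x'/w-j)=1$. The squared Hellinger distance is jointly convex, so the contribution of $x'$ can only increase if the predictive density is also conditioned on $(u_k)_{k\ne j}$.

Let $q$ be the resulting posterior density of $u_j$, and $\Pi(x)$ the resulting posterior probability that $x\in\Omega$. The predictive density is $(1-\Pi(x))\phi(y)+\Pi(x)\phi(y-1)$. The squared Hellinger distance between two such mixtures, with weights $\Pi$ and $\Pi'$, is at most
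\[
(\Pi-\Pi')^2\int\big(\phi(y-1)-\phi(y)\big)^2\Big(\frac1{\phi(y)}+\frac1{\phi(y-1)}\Big)\d y=2(e-1)(\Pi-\Pi')^2 .
\]
Since $b(x')$ is a known constant plus $\delta u_j$, the derivative of $\Pi$ in $x_d$ is a difference of two translates of $\delta^{-1}q(\cdot/\delta)$. The contribution of $x'$ is therefore at most
\[
Cs^2\,\E\int(\partial_d\Pi)^2\,\d x_d\le\frac{Cs^2}\delta\,\E\int_0^1q(u)^2\,\d u .
\]
Let $\mathcal L(u)$ be the likelihood of the $2n-1$ observations when $u_j=u$. Changing $u_j$ changes $\Omega$ on a set of measure at most $C\delta w^{d-1}=C/n$. By the definition of the posterior and Jensen's inequality,
\[
\E\int_0^1q^2=\E[q(u_j)]=\E\bigg[\frac{\mathcal L(u_j)}{\int_0^1\mathcal L(u)\,\d u}\bigg]
\le\int_0^1\E\bigg[\frac{\mathcal L(u_j)}{\mathcal L(u)}\bigg]\d u\le\Big(1+\frac{C(e-1)}n\Big)^{2n-1}\le C .
\]
Thus $\cH(se_d)\le Cs^2/\delta$. Proposition~\ref{prp:lower} applies with $s=c\sqrt{\delta/n}=c\,n^{-(2\gamma+d-1)/(2\gamma+2d-2)}$, which proves both bounds.

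\paragraph{Part (b).}
For $j\ge0$ and $k\le d$, choose a set $\Lambda_{j,k}$ of integer points within $\ell^1$ distance $2^j/4$ of $2^je_k$, containing $2^je_k$ and with cardinality of order $2^{jD}$. This is possible because $D\le d$. These sets and their negatives are pairwise disjoint. Let $\cF$ consist of the members of $\cS_\beta$ with spectrum in their union. By Lemma~\ref{lem:dim}, $\cF$ has dimension $D$.

Choose $J$ with $2^{J(2\beta+D)}\asymp n$, put $\sigma_j^2:=2^{-j(2\beta+D)}$, and let $f=f^0+\zeta$, where
\begin{align*}
f^0(x)&:=\sum_{j\le J}\sum_k2^{-j\beta}\cos(2\pi2^jx_k),\\
\zeta(x)&:=\sum_{j>J}\sum_k\sum_{\xi\in\Lambda_{j,k}}\sigma_j\big(z_\xi\cos(2\pi\xi\cdot x)+z_\xi'\sin(2\pi\xi\cdot x)\big),
\end{align*}
and the $z_\xi,z_\xi'$ are independent standard normal variables.

We check that $f\in\cF$ with probability tending to 1. Level $j$ of $\zeta$ is a Gaussian trigonometric polynomial of degree $O(2^j)$ and pointwise variance $O(4^{-j\beta})$. Its supremum is comparable to its maximum over a grid of $O(2^{jd})$ points, and so has mean $O(\sqrt j\,2^{-j\beta})$. Hence $\E|\zeta|_\infty\to0$, while $|f^0|_\infty\le C$. By Chebyshev's inequality, outside an event of probability $O(\sum_{j>J}2^{-jD})$, the energy of $f$ on $\Lambda_{j,k}$ is of order $4^{-j\beta}$ for all $j$ and $k$. In that case, since $\beta<1$,
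\[
\|f_t-f\|^2\le C\sum_j4^{-j\beta}\min(1,4^j|t|^2)\le C|t|^{2\beta}.
\]
For the reverse inequality, pick $k$ with $|t_k|=|t|$ and $j$ with $1/4<2^j|t|\le1/2$. Every $\xi\in\Lambda_{j,k}$ satisfies $3/16\le|\xi\cdot t|\le5/8$, so that $\|f_t-f\|^2\ge c4^{-j\beta}\ge c|t|^{2\beta}$.

Given the design, the $2n$ responses are jointly normal, with a covariance matrix that dominates the identity. For two such laws, the Kullback--Leibler divergence is at most $\frac12\|\mu_1-\mu_0\|_2^2+\frac12\|\Sigma_1-\Sigma_0\|_F^2$. Indeed, the covariance term is at most its symmetrization, which equals $\frac12\operatorname{tr}[(\Sigma_1-\Sigma_0)\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}]$.

The process $\zeta$ is stationary, with covariance function $\Gamma(x)=\sum_{j>J}\sum_k\sum_{\xi\in\Lambda_{j,k}}\sigma_j^2\cos(2\pi\xi\cdot x)$. The shift thus affects only the means of the second signal and the covariances between the two signals. Averaging over the design, the divergence between the shifts $\theta$ and $0$ is at most
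\[
\frac n2\|f^0_\theta-f^0\|^2+n^2\|\Gamma_\theta-\Gamma\|^2
\le C|\theta|^2\Big(n2^{J(2-2\beta)}+n^2\sum_{j>J}2^{j(2-4\beta-D)}\Big)
\le C|\theta|^22^{J(D+2)},
\]
where we used $4\beta+D>2$. Take $|\theta|=c\,2^{-J(D+2)/2}$, which is of order $n^{-(D+2)/(4\beta+2D)}$. Pinsker's inequality and Lemma~\ref{lem:lecam} complete the proof. \qed

\end{document}
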